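\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MR}{\mathrm{MR}}

\title{Identifying Misreporting with a Single Residual:\\ A Mixture Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When payments depend on a reported feature, an agent can profit either by changing the feature or by lying about it. Zapzalka et al.\ showed that the fraction of false reports can nevertheless be identified from a downstream outcome and a second, unmanipulated dataset. In this paper, we give a simpler proof of their theorem, under the same assumptions and for all of their causal graphs. The idea is to track one residual whose mean is zero when the true feature is present. The numerator and denominator of the identification formula are the means of this residual in the two reported groups, so the formula follows from the law of total expectation. The same calculation gives the exact error of the formula when causal effects differ between the two datasets.
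\end{abstract}

\section{Introduction}

Many allocation rules rely on information supplied by those who benefit from them. For example, a health insurer may be paid more for each enrollee with a certain diagnosis. A high rate of that diagnosis may reflect the true health of its enrollees, or it may reflect false claims. An auditor would like to know what share of the reported diagnoses are false, without ever seeing the true ones.

The main theorem of \citet[Theorem~1]{zapzalka} expresses this share as a ratio $(\tau'_a-\tau_a)/\delta'_a$ of averaged effects. Their proof introduces two further effects defined through the agent's unobserved true feature. It expands the bias of $\tau_a$ at each covariate value and reweights the covariates by Bayes' rule to extract the misreporting rate. It then matches each of the two unobserved effects with an observable one.

Our key observation is that $\tau'_a-\tau_a$ and $\delta'_a$ are means of the \emph{same} random variable. This variable is the amount by which an outcome falls short of what is expected for a true positive with the same covariates. True positives have no shortfall on average, and false positives have the same mean shortfall as reported negatives. The mean shortfall of reported positives is therefore the misreporting rate times that of reported negatives, which is the theorem.

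We make two contributions.
\begin{enumerate*}[label=(\arabic*)]
\item We prove the identification theorem directly, with no auxiliary lemma, no covariate-specific misreporting rate, and no reweighting.
\item We read off from the proof a single scalar condition that is necessary and sufficient for the formula when effect invariance is not assumed.
\end{enumerate*}

\section{Related Work}

\textbf{Strategic Misreporting.} The model, the assumptions and Theorem~\ref{thm:ident} are due to \citet{zapzalka}, whose proof is the only earlier one that we know. Our comparisons refer to the arXiv version of that paper. Before it, \citet{chang} used causal methods to rank agents by their propensity to game a model.

\textbf{Misclassified Treatments.} It is classical that misclassifying a binary regressor attenuates its estimated effect \cite{aigner,lewbel}. \citet{battistin} study the resulting bias under covariate adjustment, and \citet[Corollary~1]{denteh} give an attenuation formula for one-sided errors in difference-in-differences designs. In the present model the attenuation factor varies with the covariates, as does the effect that it multiplies. Starting from such a formula thus leads back to the reweighting step of \cite{zapzalka}. Our proof does not compute this factor.

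\textbf{Mixture Proportions.} Closest to our argument is the recovery of a mixing weight from the mean of one test function. This idea underlies prevalence correction \cite{rogan} and the ratio estimator of \citet{vaz}. \citet{almohamad} study mixtures in which one component is known only through moment constraints. With the labels exchanged, the reporting mechanism below is the ``selected completely at random'' model of \citet{elkan}. Offsetting an outcome by a causal effect to obtain a moment condition is familiar from g-estimation \cite{robins}. We borrow these ideas but use none of these results as a black box. What we add is the choice of test function and the observation that its two observable means are the two terms of the formula in \cite{zapzalka}. The choice matters because, unlike in \cite{vaz}, the class-conditional distributions may differ between the datasets.

\section{Preliminaries}

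\textbf{Setup.} We work in the model of \cite{zapzalka}. A record consists of an agent $A$, covariates $C$, a true binary feature $X^*$, its binary report $X$, and a real outcome $Y$. The potential outcome under $X^*=x$ is $Y(x)$. In the manipulated population $P$ we observe $(A,C,X,Y)$, and in the unmanipulated population $P^*$ we observe $(C,X^*,Y)$. A quantity is \emph{identifiable} if these two observed distributions determine it. We fix an agent $a$, put $P_a=P(\,\cdot\mid A=a)$, and write $\E$ for expectation under $P_a$.

The distribution $P$ follows any of the seven causal DAGs listed in Appendix~\ref{app:dags}. In each, $X$ has parents $A$ and $X^*$ and has no children. Since a node is independent of its non-descendants given its parents,
\begin{equation}\label{eq:indep}
X\perp (C,Y)\mid X^* \qquad\text{under } P_a .
\end{equation}
We need nothing else from the graphs.

\textbf{Assumptions.} We keep the four assumptions of \cite{zapzalka}, with their names and numbering.

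\begin{assumption}[Optimal Misreporting]\label{as:one}
If $X^*=1$, then $X=1$.
\end{assumption}

\begin{assumption}[Useful Modifications]\label{as:mod}
No variable other than $X^*$ is misreported, and every genuine modification acts on $X^*$ or on one of its ancestors.
\end{assumption}

\begin{assumption}\label{as:id}
The following hold under $P_a$ and under $P^*$.
\begin{enumerate}[nosep]
\item No unmeasured confounding: $(Y(0),Y(1))\perp X^*\mid C$.
\item Overlap: given any $C=c$, both values of $X^*$ have positive probability. Under $P_a$, so do both values of $X$.
\item Consistency: $Y=Y(X^*)$.
\end{enumerate}
\end{assumption}

Let $\theta^*(c):=\E_{P^*}[Y(1)-Y(0)\mid C=c]$ be the conditional effect in the unmanipulated population.

\begin{assumption}\label{as:cate}
$\E[Y(1)-Y(0)\mid C=c]=\theta^*(c)$ for every $c$.
\end{assumption}

These assumptions presuppose that conditioning on the agent's covariate values makes sense under $P^*$. Formally, the law of $C$ under $P_a$ is absolutely continuous with respect to its law under $P^*$. Identities between functions of $C$ are meant almost surely.

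\begin{definition}[Misreporting Rate]
$\MR:=P_a(X^*=0\mid X=1)$.
\end{definition}

\section{Identifying Misreporting Rates}

Section~\ref{sec:main} states the theorem and introduces the residual that proves it. Section~\ref{sec:bias} describes what remains true without Assumption~\ref{as:cate}. Both proofs are given in full in Appendix~\ref{app:proofs}.

\subsection{Our residual argument}\label{sec:main}

Denote the regressions of the outcome on the reported and on the true feature by
\[
f_x(c):=\E[Y\mid X=x,C=c],\qquad m_x(c):=\E[Y\mid X^*=x,C=c].
\]
The three quantities in the theorem, all understood to be finite, are
\[
\tau_a:=\E[f_1(C)-f_0(C)\mid X=1],\qquad
\tau'_a:=\E[\theta^*(C)\mid X=1],\qquad
\delta'_a:=\E[\theta^*(C)\mid X=0].
\]

\begin{theorem}[Identifiability; Theorem~1 of \cite{zapzalka}]\label{thm:ident}
Under Assumptions~\ref{as:one}--\ref{as:cate}, if $\delta'_a\neq0$, then the misreporting rate is identifiable and
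\[
\MR=\frac{\tau'_a-\tau_a}{\delta'_a}.
\]
\end{theorem}

The proof writes one residual in two ways:
\[
R:=m_1(C)-Y=\theta^*(C)+f_0(C)-Y .
\]
The first form has mean zero among true positives. The second has mean $\delta'_a$ among reported negatives and mean $\tau'_a-\tau_a$ among reported positives. Because the covariates are absorbed into $R$ at the outset, we never have to compare their distributions across groups.

\subsection{Analyzing the bias without effect invariance}\label{sec:bias}

The only role of Assumption~\ref{as:cate} is to center the residual among true positives. Without it, the second form of $R$ has mean
\[
b_a:=\E\bigl[\theta^*(C)-\bigl(m_1(C)-m_0(C)\bigr)\bigm| X^*=1\bigr]
\]
in that group. This is the gap between the effects in the two populations, averaged over the agent's true positives.

\begin{proposition}[Bias]\label{prop:bias}
Under Assumptions~\ref{as:one}--\ref{as:id}, if $\E|Y|<\infty$ and $\delta'_a\ne0$, then
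\[
\frac{\tau'_a-\tau_a}{\delta'_a}=\MR+(1-\MR)\,\frac{b_a}{\delta'_a}.
\]
In particular, the formula of Theorem~\ref{thm:ident} holds if and only if $b_a=0$.
\end{proposition}

\section{Conclusion}

The identification formula of \citet{zapzalka} is a ratio of two means of one residual. Seen this way, it follows from conditioning on the true feature, and the same step shows exactly how much effect invariance it requires.

\textbf{Limitations.} Like the original theorem, our argument relies on \eqref{eq:indep}, so it does not cover agents who use the covariates to choose which records to falsify. The quantity $b_a$ involves the unobserved feature, so Proposition~\ref{prop:bias} supports a sensitivity analysis but does not provide a test. We do not address estimation from finite samples.

\appendix

\section{Admissible DAGs}\label{app:dags}

The seven graphs for manipulated data in \cite[Appendix~A]{zapzalka} share the edges
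\[
A\to X^*,\quad C\to X^*,\quad C\to Y,\quad X^*\to Y,\quad A\to X,\quad X^*\to X .
\]
Their remaining edges are listed below, with $S$, $U$ and $M$ unobserved. None of these edges touches $X$, so \eqref{eq:indep} holds in every case.

\begin{center}
\begin{tabular}{cl}
\toprule
DAG & Remaining edges\\
\midrule
(a) & $A\to C$\\
(b) & $A\leftarrow S\to X^*$\\
(c) & $A\to C$, \ $A\leftarrow U\to Y$\\
(d) & $A\to M\to X^*$\\
(e) & $A\to M\to X^*$, \ $A\leftarrow U\to Y$\\
(f) & $A\to M\to X^*$, \ $A\leftarrow S\to X^*$\\
(g) & $C\to A$, \ $A\leftarrow U\to Y$\\
\bottomrule
\end{tabular}
\end{center}

\section{Main Proofs}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:ident}}

\begin{proof}
\textbf{Step 1: Writing the residual in two ways.}
In either population, Assumption~\ref{as:id} gives the usual adjustment identity
$\E[Y(x)\mid C]=\E[Y(x)\mid X^*=x,C]=\E[Y\mid X^*=x,C]$.
Under $P^*$ this identifies $\theta^*$, so $\tau'_a$ and $\delta'_a$ are identifiable, as is $\tau_a$ by its definition. Under $P_a$ it gives $\theta^*=m_1-m_0$, by Assumption~\ref{as:cate}. Since $X=0$ forces $X^*=0$ by Assumption~\ref{as:one}, the independence \eqref{eq:indep} gives $f_0=m_0$. Hence
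\[
R:=m_1(C)-Y=\theta^*(C)+f_0(C)-Y .
\]

\textbf{Step 2: Averaging it.}
The first form shows that $\E[R\mid X^*=1]=0$. Put $k:=\E[R\mid X^*=0]$. As $R$ is a function of $(C,Y)$, total expectation and \eqref{eq:indep} give
\begin{equation}\label{eq:key}
\E[R\mid X=x]=k\,P_a(X^*=0\mid X=x),\qquad x=0,1.
\end{equation}
By the second form, the left side is $\E[\theta^*(C)+f_0(C)-f_x(C)\mid X=x]$. So \eqref{eq:key} reads $\delta'_a=k$ at $x=0$, and $\tau'_a-\tau_a=k\cdot\MR$ at $x=1$. Dividing proves the theorem.
\end{proof}

\textbf{A note on integrability.} The proof needs no moment condition beyond the finiteness of the conditional means and of the three quantities in the theorem. If $R$ is not integrable, run Step~2 with
\[
\bar R:=\E[R\mid X^*,X,C]=m_1(C)-m_{X^*}(C)=(1-X^*)\,\theta^*(C).
\]
This variable is integrable because $\tau'_a$ and $\delta'_a$ are finite. It vanishes when $X^*=1$, is independent of $X$ given $X^*$, and has the same mean as $R$ given $(X,C)$. Step~2 uses nothing else.

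\subsection{Proof for Proposition~\ref{prop:bias}}

\begin{proof}
Take $R:=\theta^*(C)+f_0(C)-Y$. It is integrable because $\E|Y|$, $\tau_a$, $\tau'_a$ and $\delta'_a$ are finite. The identity $f_0=m_0$ did not use Assumption~\ref{as:cate}, so $\E[R\mid X^*=1]=b_a$. The right side of \eqref{eq:key} therefore gains the term $b_a\,P_a(X^*=1\mid X=x)$, and the two cases become
\[
\delta'_a=k,\qquad \tau'_a-\tau_a=k\cdot\MR+b_a\,(1-\MR).
\]
Dividing gives the formula. Overlap and Assumption~\ref{as:one} give $P_a(X^*=1,X=1)>0$, so $\MR<1$ and the error vanishes exactly when $b_a=0$.
\end{proof}

\end{document}
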